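\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Viscosity Solutions of Optimal Switching Systems\\ without Uniqueness in Law:\\ a Necessary and Sufficient Condition on the Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the system of $m$ variational inequalities with interconnected obstacles that arises in finite horizon optimal switching. The data are continuous and of polynomial growth. The switching costs may have either sign, but they admit no free loop, are compatible with the terminal values, and yield a polynomially bounded expected gain. For Lipschitz diffusions and a bounded number of negative costs, a theorem of El Asri and Fakhouri gives a unique continuous viscosity solution of polynomial growth. We determine all the continuous, possibly degenerate, drift and diffusion coefficients of linear growth for which this conclusion holds for all the data above. The condition is that the stochastic differential equation have an \emph{essential Feller selection}: a Feller family of weak solutions whose transition laws can be recovered from any choice of weak solutions by mixing, restarting and taking limits. This is strictly weaker than uniqueness in law. For instance, for $dX=|X|^\alpha dB$ in $\R^k$ with $0<\alpha\le1$, the system is well posed if and only if $k\ge2$ or $\alpha\ge1/2$, although for $k\ge2$ uniqueness in law fails for every $\alpha<1$.
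\end{abstract}

\noindent\textbf{Keywords.} Optimal switching, Variational inequalities, Viscosity solutions, Non-Lipschitz coefficients, Martingale problem, Feller selection, Signed switching costs

\section{Introduction}

This paper deals with the optimal switching problem with $m$ modes and finite horizon, when the coefficients of the underlying diffusion are only continuous. Its purpose is to find exactly those diffusions for which the associated system of variational inequalities is well posed.

The standard example is a power plant that can be run in any mode $i\in\I=\{1,\dots,m\}$. In mode $i$ it earns $\psi_i(t,X_t)\,dt$, where the vector $X$ of market prices solves a stochastic differential equation (SDE) with drift $b$ and volatility $\sigma$. A change from mode $i$ to mode $j$ costs $g_{ij}(t,X_t)$, and this amount is negative when the change is subsidized. The value of the plant is expected to solve
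\begin{equation}\label{sys}
\left\{\begin{array}{l}
\min\Big\{v_i-\max\limits_{j\ne i}(v_j-g_{ij}),\ -\partial_tv_i-\mathcal Av_i-\psi_i\Big\}=0\quad\text{in }[0,T)\times\R^k,\\[2mm]
v_i(T,\cdot)=h_i,\qquad i\in\I,
\end{array}\right.
\end{equation}
where $\mathcal A$ is the generator of $X$. Many price models involve square roots or other fractional powers. The coefficients are then not Lipschitz, and the SDE may have solutions with different laws. This raises two questions:

$(i)$ when does \eqref{sys} still have one and only one continuous solution?

$(ii)$ under which law of the price is that solution the value of the plant?

\smallskip
Switching problems have been treated by Snell envelopes and reflected backward SDEs \cite{DHP,HZ}, and by viscosity solutions \cite{TY,EH,HM}. In the Markovian setting, existence and uniqueness for \eqref{sys} were obtained by El Asri and Hamad\`ene \cite{EH} for costs bounded away from zero, and by Hamad\`ene and Morlais \cite{HM} for non-negative costs and nonlinear generators. Our starting point is the theorem of El Asri and Fakhouri \cite{EF}. They take $h=0$, allow signed costs provided that the number of switches with negative cost is bounded, and obtain a unique viscosity solution in the class of continuous functions of polynomial growth. Lundstr\"om, Nystr\"om and Olofsson \cite{LNO} dispense with that bound for $C^{1,2}$ costs satisfying a triangle inequality. Martyr \cite{Ma} replaces it by a martingale hypothesis in the probabilistic problem. Non-monotone generators and jumps are studied in \cite{HMN,HMN2}, and Klimsiak \cite{Kl} uses another notion of solution, attached to a Markov process given in advance. To our knowledge, the viscosity results in this literature take $b$ and $\sigma$ Lipschitz in $x$.

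The usual route to such results is a comparison principle for semicontinuous sub- and supersolutions \cite{CIL}. Already for linear equations, a principle of that kind forces uniqueness in law for the SDE; see Bayraktar and S\^irbu \cite{BS} and Costantini and Kurtz \cite{CK}. Uniqueness in law is therefore a natural limit of that route.

The new point of the present paper is that the theorem of \cite{EF} remains true past this limit, and that its exact range can be identified. Let $b,\sigma$ be continuous with linear growth, with no ellipticity assumed. Our main result, Theorem \ref{main}, states that the following are equivalent:
\begin{itemize}
\item for all data $(\psi,g,h)$ satisfying [H2]--[H4] below, which include those of \cite{EF}, system \eqref{sys} has exactly one continuous viscosity solution of polynomial growth;
\item the SDE has an essential Feller selection (Definition \ref{ess}).
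\end{itemize}
The solution is then the value function under that selection. The second condition involves the SDE alone. It holds under uniqueness in law. It also holds if there is a Feller selection whose paths meet only countably often a closed set outside which the coefficients are locally Lipschitz. In one of our examples uniqueness in law fails from a whole half-line of starting points, and \eqref{sys} is nevertheless well posed. We do not treat jumps or generators that depend on the solution.

The proofs do not double the variables for \eqref{sys}. In the necessity part, the freedom to choose the obstacles turns uniqueness into a comparison principle for continuous functions. That principle makes the solution operator of the linear equation additive, and the Feller selection is then read off from this operator.

The plan is the following. Section 2 gives the setting and the assumptions. Section 3 relates supersolutions to weak solutions of the SDE and proves a Verification Theorem. In Section 4 an approximating scheme produces a continuous solution from any Feller selection. Section 5 contains the uniqueness statement and the main theorem. Section 6 gives sufficient conditions and examples.

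\section{Formulation of the problem and assumptions}

\subsection{Setting of the problem}

Fix $T>0$ and integers $k,d\ge1$, $m\ge2$. For $S\in(0,T]$ put $D_S=[0,S]\times\R^k$ and $D_S^\circ=[0,S)\times\R^k$, and let $D=D_T$. Points of $D$ are written $z=(t,x)$, $z_0=(t_0,x_0)$, and ``open'' means relatively open in $D$. We denote by $\CC(D_S)$ the continuous functions of polynomial growth on $D_S$, and by $C_b(D_S)$ the bounded ones. We write $\CC=\CC(D)$ and
\[
\LL\varphi=\partial_t\varphi+\mathcal A\varphi=\partial_t\varphi+\langle b,D_x\varphi\rangle+\tfrac12\mathrm{Tr}(\sigma\sigma^*D_x^2\varphi),
\qquad \M_iv=\max_{j\ne i}(v_j-g_{ij}).
\]

Let $X$ be the canonical process on $C([0,T];\R^k)$ and let $Z_s=(s,X_s)$. For $z\in D$, let $\PP(z)$ be the set of laws of weak solutions of
\begin{equation}\label{sde}
dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dB_s\quad(t\le s\le T),\qquad X_s=x\quad(s\le t),
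\end{equation}
where $B$ is a $d$-dimensional Brownian motion. Under a given law we use the usual augmentation $(\mathcal F_s)$ of the canonical filtration.

A \emph{strategy} $a$ starting at time $t$ in mode $i$ consists of an integer $N$, stopping times $t=\tau_0\le\dots\le\tau_N\le\tau_{N+1}=T$, and $\mathcal F_{\tau_l}$-measurable modes $\xi_l$, with $\xi_0=i$ and $\xi_l=\xi_{l-1}$ on $\{\tau_l=T\}$. Its profit under $Q\in\PP(z)$ is
\[
J^Q(a)=\E^Q\Big[\sum_{l=0}^N\int_{\tau_l}^{\tau_{l+1}}\psi_{\xi_l}(Z_r)\,dr-\sum_{l=1}^Ng_{\xi_{l-1}\xi_l}(Z_{\tau_l})+h_{\xi_N}(X_T)\Big].
\]

\begin{defn}
An $m$-tuple $v\in\CC^m$ is a viscosity subsolution (resp.\ supersolution) of \eqref{sys} if, for every $i$, one has $v_i(T,\cdot)\le h_i$ (resp.\ $\ge h_i$) and
\[
\min\{v_i(z)-\M_iv(z),\,-\LL\varphi(z)-\psi_i(z)\}\le0\quad(\text{resp. }\ge0)
\]
whenever $\varphi\in C^{1,2}(D)$ and $v_i-\varphi$ has a local maximum (resp.\ minimum) at $z\in D_T^\circ$. It is a viscosity solution if it is both.
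\end{defn}

Scalar relations such as $-\LL w\ge\psi$ are understood in the same viscosity sense. A supersolution $w$ satisfies $w_i\ge\M_iw$ on all of $D$, because the points at which $w_i$ can be touched from below are dense.

\subsection{Assumptions}

\noindent\textbf{[H1]} The functions $b:D\to\R^k$ and $\sigma:D\to\R^{k\times d}$ are continuous, and $|b|+|\sigma|\le C_0(1+|x|)$. This assumption is in force throughout.

\medskip
\noindent\textbf{[H2]} The functions $\psi_i$, $g_{ij}$ and $h_i$ are continuous and of polynomial growth, and $g_{ii}=0$.

\medskip
\noindent\textbf{[H3]} $(i)$ For distinct modes $i_1,\dots,i_l$ with $l\ge2$, one has $g_{i_1i_2}+\dots+g_{i_{l-1}i_l}+g_{i_li_1}>0$ on $D$.

\hspace{3.5mm}$(ii)$ For all $i,j$, one has $h_i\ge h_j-g_{ij}(T,\cdot)$.

\medskip
\noindent\textbf{[H4]} There are constants $C,\gamma$ such that, for every $z\in D$, every $Q\in\PP(z)$ and every strategy,
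\[
\E^Q\Big[-\sum_{l=1}^Ng_{\xi_{l-1}\xi_l}(Z_{\tau_l})\Big]\le C(1+|x|^\gamma).
\]

\begin{rem}
Assumption [H4] holds for non-negative costs, and under the bound of \cite{EF} on the number of negative costs. By It\^o's formula it also holds if $g_{ij}\ge\varphi_j-\varphi_i$ for some $\varphi_i\in C^{1,2}(D)$ whose derivatives have polynomial growth. For smooth costs with the triangle inequality, as in \cite{LNO}, one takes $\varphi_i=g_{1i}$.
\end{rem}

We use three standard consequences of [H1]; see \cite{SV}. First, for $q\ge2$ and all $Q\in\PP(z)$,
\begin{equation}\label{mom}
\E^Q\sup_{r\le T}|X_r|^q\le C_q(1+|x|^q),\qquad
\E^Q\sup_{s\le r\le s+\delta}|X_r-X_s|^q\le C_q(1+|x|^q)\,\delta^{q/2}.
\end{equation}
Hence, for fixed $\rho,\gamma>0$, uniformly for $x$ in bounded sets and $Q\in\PP(z)$,
\begin{equation}\label{exit}
\E^Q\Big[\big(1+\sup_{r\le T}|X_r|^\gamma\big)\one_{\{\sup_{t\le r\le t+\delta}|X_r-x|>\rho\}}\Big]\le C\delta^2 .
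\end{equation}
Second, $\PP(z)$ is non-empty and convex. If $z_n\to z$ and $Q_n\in\PP(z_n)$, then $(Q_n)$ is tight and its limit points belong to $\PP(z)$. Third, for each real $p$ there is $\lambda\ge0$ such that
\begin{equation}\label{lyap}
\Lambda_p(z)=e^{\lambda(T-t)}(1+|x|^2)^p\quad\text{satisfies}\quad\LL\Lambda_p\le-\Lambda_p .
\end{equation}
Thus $\Lambda_p(Z_s)+\int_t^s\Lambda_p(Z_r)dr$ is a supermartingale under every $Q\in\PP(z)$.

\subsection{Essential Feller selections}

\begin{defn}
A \emph{Feller selection} is a weakly continuous map $z\mapsto P_z\in\PP(z)$ with the Markov property: for $s\ge t$, the conditional law of $(X_r)_{r\ge s}$ given $\mathcal F_s$ under $P_z$ is its law under $P_{Z_s}$. We write $\E_z$ for the expectation under $P_z$.
\end{defn}

By continuity, it is enough to check the Markov property in the canonical filtration. Measurable Markov selections go back to Krylov \cite{Kr}. Feller selections may fail to exist, and there may be several of them.

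\begin{defn}\label{ess}
Let $F$ be a Polish space and let $\J$ be a set of pairs $(z,\mu)$, where $z\in F$ and $\mu$ is a probability on $F$. Write $\J(z)=\{\mu:(z,\mu)\in\J\}$. We call $\J$ \emph{stable} if:
\begin{itemize}
\item[(S1)] (limits) $\J$ is closed, the probabilities carrying the weak topology;
\item[(S2)] (mixing) each $\J(z)$ is convex;
\item[(S3)] (restarting) if $\mu\in\J(z)$ and $\kappa$ is a Borel kernel with $\kappa(z',\cdot)\in\J(z')$ for all $z'$, then $\int\kappa(z',\cdot)\,\mu(dz')\in\J(z)$.
\end{itemize}
When $F=D_S$, we call $\J$ \emph{complete} if, for all $z\in D_S$ and $s\in[t,S]$, the set $\J(z)$ contains the law of $Z_s$ under at least one $Q\in\PP(z)$.

A Feller selection $P$ is \emph{essential} if, for every $S\in(0,T]$, every complete stable $\J$ over $D_S$ and every $z\in D_S$, the law of $Z_S$ under $P_z$ belongs to $\J(z)$.
\end{defn}

In other words, whichever weak solutions one starts from, the three operations generate the transition laws of $P$.

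\section{The Verification Theorem}

\subsection{Connection between supersolutions and weak solutions}

Part $(i)$ of the first lemma is the usual dynamic programming computation. Part $(ii)$ is in the spirit of stochastic viability theory (see e.g.\ \cite{BJ}).

\begin{lem}\label{via}
Let $w,\psi\in\CC(D_S)$.
\begin{itemize}
\item[$(i)$] Let $z\in D_S^\circ$. Suppose that for each small $\delta>0$ there is $Q_\delta\in\PP(z)$ with
\[
\E^{Q_\delta}\Big[w(Z_{t+\delta})+\int_t^{t+\delta}\psi(Z_r)dr\Big]\le w(z)+o(\delta).
\]
Then $-\LL\varphi(z)\ge\psi(z)$ whenever $\varphi\in C^{1,2}$ and $w-\varphi$ has a local minimum at $z$.
\item[$(ii)$] Suppose that $w,\psi$ are bounded and that $-\LL w\ge\psi$ in $D_S^\circ$. Then for all $z\in D_S$ and $s\in[t,S]$ there is $Q\in\PP(z)$ with $\E^Q[w(Z_s)+\int_t^s\psi(Z_r)dr]\le w(z)$.
\end{itemize}
\end{lem}

\begin{proof}
$(i)$ We may assume that $\varphi$ has compact support and $\varphi(z)=w(z)$. By \eqref{exit}, $\E^{Q_\delta}\varphi(Z_{t+\delta})\le\E^{Q_\delta}w(Z_{t+\delta})+C\delta^2$. It\^o's formula then gives $\E^{Q_\delta}\int_t^{t+\delta}(\LL\varphi+\psi)(Z_r)dr\le o(\delta)$. By continuity and \eqref{exit}, the left side equals $\delta(\LL\varphi+\psi)(z)+o(\delta)$.

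$(ii)$ We may assume $s>t$. Choose bounded Lipschitz functions $b^n,\sigma^n$ with $|b^n|+|\sigma^n|\le2C_0(1+|x|)$ on $D$ and $|b^n-b|+|\sigma^n-\sigma|\le1/n$ for $|x|\le n+1$. The function
\[
e_n(x)=\tfrac1n+3C_0(1+|x|)\min\{1,(|x|-n)^+\}
\]
is Lipschitz, dominates $|b^n-b|+|\sigma^n-\sigma|$, and tends to $0$ locally uniformly. Choose also uniformly bounded Lipschitz functions $\psi^n\le\psi$ and $f^n\le w(s,\cdot)$ which converge locally uniformly to $\psi$ and $w(s,\cdot)$.

Let $U^n$ be the value function of the problem of minimizing $\E[f^n(Y_s)+\int_t^s\psi^n(r,Y_r)dr]$, where
\[
dY_r=\big(b^n(r,Y_r)+e_n(Y_r)\beta_r\big)dr+\big(\sigma^n(r,Y_r)+e_n(Y_r)\Gamma_r\big)dB_r,\qquad Y_t=x,
\]
and the controls satisfy $|\beta_r|\le1$, $|\Gamma_r|\le1$. This problem has Lipschitz coefficients, bounded Lipschitz costs and a compact control set. By the classical theory \cite[Chapter 4]{Ph}, $U^n$ is a continuous viscosity solution of its Bellman equation, and it lies below every bounded continuous supersolution that dominates $f^n$ at time $s$. At each point some value of the control gives the coefficients $(b,\sigma)$, so the infimum of the controlled generators is at most $\mathcal A$. Hence $w$ is such a supersolution, and $U^n(z)\le w(z)$.

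Let $Y^n$ be $1/n$-optimal, and continue it up to $T$ with zero controls. These processes satisfy \eqref{mom} uniformly in $n$, so their laws are tight. Their coefficients differ from $(b,\sigma)$ by at most $2e_n$. Every limit point $Q$ therefore solves the martingale problem for $\mathcal A$, that is, $Q\in\PP(z)$. Letting $n\to\infty$ in the cost gives the inequality.
\end{proof}

The next lemma belongs to the theory of compact gambling houses \cite{DS,DM}, where arguments of this kind go back to Mokobodzki. We claim no novelty for it, and give the short proof. A function $w$ is called \emph{$\J$-excessive} if $\mu(w)\le w(z)$ for all $(z,\mu)\in\J$.

\begin{lem}\label{mok}
Let $F$ be a compact metric space and let $\J$ be stable, with $\delta_z\in\J(z)$ for all $z\in F$. If a probability $\nu$ is not in $\J(z_0)$, then there is a continuous $\J$-excessive $w$ with $\nu(w)>w(z_0)$.
\end{lem}

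\begin{proof}
For $f\in C(F)$ put $Rf(z)=\max_{\mu\in\J(z)}\mu(f)$. The operator $R$ is monotone and sublinear, and $Rf\ge f$. Since $\J$ is compact, $Rf$ is upper semicontinuous and the maximum is attained by a Borel kernel \cite[Proposition 7.33]{BeS}. By (S3), $Rf$ is excessive.

For $f,g\in C(F)$ write $f\prec g$ if $Rf<g$ everywhere. We claim that in this case $f\prec\chi\prec g$ for some $\chi\in C(F)$. Take continuous functions $\chi_n>Rf$ decreasing to $Rf$. If no $\chi_n$ satisfies $\chi_n\prec g$, there are $(z_n,\mu_n)\in\J$ with $\mu_n(\chi_n)\ge g(z_n)$. A limit point $(z,\mu)\in\J$ satisfies $\mu(\chi_l)\ge g(z)$ for every $l$. Thus $\mu(Rf)\ge g(z)>Rf(z)$, which contradicts excessivity. The claim follows.

Given such a $\chi$, set $f'=(f+\chi)/2$ and $g'=(\chi+g)/2$. Sublinearity gives $f'\prec g'$. Moreover $f\le f'\le g'\le g$ and $g'-f'=(g-f)/2$. By iteration we obtain pairs $f_n\prec g_n$ which converge uniformly to one continuous function $w$. It satisfies $f\le w\le g$ and $Rw\le w$.

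Finally, $\J(z_0)$ is convex and compact, so some $f\in C(F)$ satisfies $\nu(f)>Rf(z_0)$. Choose a continuous $g>Rf$ with $g(z_0)<\nu(f)$. The corresponding $w$ satisfies $\nu(w)\ge\nu(f)>g(z_0)\ge w(z_0)$.
\end{proof}

\begin{prop}\label{char}
A Feller selection $P$ is essential if and only if, for every $S\in(0,T]$ and every $w\in C_b(D_S)$ with $-\LL w\ge0$ in $D_S^\circ$,
\begin{equation}\label{super}
\E_z\,w(Z_S)\le w(z),\qquad z\in D_S .
\end{equation}
If $P$ is essential, there is no other Feller selection.
\end{prop}

\begin{proof}
For such a $w$ the set $\{(z,\mu):\mu(w)\le w(z)\}$ is stable, and it is complete by Lemma \ref{via}$(ii)$. So an essential selection satisfies \eqref{super}.

Conversely, assume \eqref{super} and let $\J$ be complete and stable over $D_S$. Keep only the pairs with $\mu(\Lambda_p)\le\Lambda_p(z)$ for $p=1$ and $p=-1$. The smaller set is still stable, and it is complete by \eqref{lyap}. Add to it the pair $(\infty,\delta_\infty)$, where $\infty$ is the point that compactifies $D_S$. The resulting set $\hat\J$ is stable over $D_S\cup\{\infty\}$. Only closedness needs a check, so let $(z_n,\mu_n)\in\hat\J$. If $z_n\to z\in D_S$, the bound with $p=1$ makes $(\mu_n)$ tight in $D_S$, and (S1) applies. If $z_n\to\infty$, the bound with $p=-1$ gives $\mu_n\to\delta_\infty$.

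Suppose that the law of $Z_S$ under $P_{z_0}$ is not in $\J(z_0)$. Lemma \ref{mok} gives a bounded continuous $\hat\J$-excessive $w$ with $\E_{z_0}w(Z_S)>w(z_0)$. By completeness and Lemma \ref{via}$(i)$, $-\LL w\ge0$ in $D_S^\circ$. This contradicts \eqref{super}.

Lastly, let $P$ be essential and let $P'$ be any Feller selection. For $f\in C_b(\R^k)$ put $w(z)=\E'_zf(X_S)$. By the Markov property and Lemma \ref{via}$(i)$, inequality \eqref{super} applies to both $w$ and $-w$. So $P$ and $P'$ have the same transition function, and they coincide.
\end{proof}

We now localize \eqref{super} and allow a source term. Case (B) is needed only in Section 6.

\begin{lem}\label{loc}
Let $P$ be a Feller selection and let $O\subset D_S^\circ$ be open. Assume one of the following:
\begin{itemize}
\item[\rm(A)] $P$ is essential;
\item[\rm(B)] for each $z\in O$, all elements of $\PP(z)$ agree up to the exit time of $Z$ from $O$.
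\end{itemize}
Let $w,\psi\in\CC(D_S)$ satisfy $-\LL w\ge\psi$ in $O$. Let $z\in D_S$, and let $t\le\theta\le\tau\le S$ be stopping times such that $Z_r\in O$ for $\theta\le r<\tau$. Then
\[
\E_z\Big[w(Z_\tau)+\int_\theta^\tau\psi(Z_r)dr\Big]\le\E_z\,w(Z_\theta).
\]
\end{lem}

\begin{proof}
\emph{Step 1: one time step.} Fix a compact $K\subset O$ and $\eta\in(0,1)$. We show that, for all small $\delta$ and uniformly in $z_0\in K$,
\begin{equation}\label{step}
\E_{z_0}\Big[w(Z_{t_0+\delta})+\int_{t_0}^{t_0+\delta}\psi(Z_r)dr\Big]\le w(z_0)+2\eta\delta+C\delta^2 .
\end{equation}
Choose $\rho\in(0,1]$ such that the closed $2\rho$-neighbourhood $K'$ of $K$ in $D$ lies in $O$, and such that $|\psi(z')-\psi(z_0)|\le\eta$ whenever $z_0\in K$ and $|z'-z_0|\le2\rho$. Put
\[
c=1+\sup_{K'}(2|b|+3|\sigma|^2),\qquad M=1+\sup_{K'}|w|+T\big(1+\sup_{K'}|\psi|\big).
\]
Let $z_0\in K$, $0<\delta\le\rho^2/c$ and $s=t_0+\delta$. On $D_s$ define
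\[
q(r,y)=|y-x_0|^2+c(s-r),\qquad\tilde w(r,y)=w(r,y)+(\psi(z_0)-\eta)(r-t_0).
\]
The set $\{q\le\rho^2\}$ contains $z_0$ and lies in $K'$. On it we have $|\tilde w|<M$, $-\LL\tilde w\ge0$, and
\[
\LL(q^2)=2q\,\LL q+4|\sigma^*(y-x_0)|^2\le2q\,(-c+2|b|+3|\sigma|^2)\le0 .
\]
Let $W=\min(\tilde w+2M\rho^{-4}q^2,\,M)$ on this set, and $W=M$ on the rest of $D_s$. Since $W=M$ near $\{q=\rho^2\}$, we have $W\in C_b(D_s)$ and $-\LL W\ge0$ in $D_s^\circ$.

In case (A), Proposition \ref{char} gives $\E_{z_0}W(Z_s)\le W(z_0)$. In case (B), Lemma \ref{via}$(ii)$ gives this inequality under some $Q\in\PP(z_0)$. Up to time $s$, this $Q$ agrees with $P_{z_0}$ on the event that $X$ stays within distance $\rho$ of $x_0$. By \eqref{exit}, in both cases
\[
\E_{z_0}W(Z_s)\le W(z_0)+C\delta^2\le w(z_0)+C'\delta^2 .
\]
Now $W(s,y)\ge w(s,y)+(\psi(z_0)-\eta)\delta$ for $|y-x_0|\le\rho$. On the event just mentioned we also have $\int_{t_0}^s\psi(Z_r)dr\le(\psi(z_0)+\eta)\delta$. One more use of \eqref{exit} gives \eqref{step}.

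\emph{Step 2: summation.} Put $Y_r=w(Z_r)+\int_t^r\psi(Z_{r'})dr'$. Suppose first that $Z_r\in K$ for $\theta\le r<\tau$. Let $\delta=(S-t)/n$ and $s_l=t+l\delta$, and round $\theta,\tau$ up to grid times $\theta_n,\tau_n$. Then
\[
Y_{\tau_n}-Y_{\theta_n}=\sum_l\one_{\{\theta\le s_l<\tau\}}(Y_{s_{l+1}}-Y_{s_l}).
\]
By the Markov property and \eqref{step}, the expectation is at most $(2\eta+C\delta)T$. Let $n\to\infty$ and then $\eta\to0$. Dominated convergence gives $\E_z[Y_\tau-Y_\theta]\le0$.

In general, take increasing compact sets $K_j\subset O$ whose interiors cover $O$. Apply the above to $\tau\wedge\inf\{r\ge\theta:Z_r\notin K_j\}$, which tends to $\tau$ as $j\to\infty$.
\end{proof}

\subsection{The Verification Theorem}

Given a Feller selection $P$, define the value function $V_i(z)=\sup_aJ^{P_z}(a)$. The supremum runs over the strategies that start at time $t$ in mode $i$. With Lemma \ref{loc} in hand, the verification argument follows the pattern of \cite{DHP,EF}.

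\begin{thm}\label{ver}
Assume {\rm[H1]--[H3]} and let $P$ be an essential Feller selection. Then every supersolution $w\in\CC^m$ of \eqref{sys} satisfies $w_i\ge V_i$, and every subsolution $u\in\CC^m$ satisfies $u_i\le V_i$, for all $i\in\I$.
\end{thm}

\begin{proof}
Take a strategy $a$. Apply Lemma \ref{loc} to $w_j$ and $O=D_T^\circ$, with $\theta=\tau_l$, and with $\tau=\tau_{l+1}$ on $\{\xi_l=j\}$ and $\tau=\tau_l$ elsewhere. Summing over $j$ gives
\[
\E_z\Big[w_{\xi_l}(Z_{\tau_{l+1}})+\int_{\tau_l}^{\tau_{l+1}}\psi_{\xi_l}(Z_r)dr\Big]\le\E_z\,w_{\xi_l}(Z_{\tau_l}).
\]
Now sum over $l$, and use $w_{\xi_l}-g_{\xi_{l-1}\xi_l}\le w_{\xi_{l-1}}$ and $w_j(T,\cdot)\ge h_j$. This yields $J^{P_z}(a)\le w_i(z)$.

For the subsolution, put $\tau_0=t$, $\xi_0=i$ and
\[
\tau_{l+1}=\inf\{r\ge\tau_l:\ u_{\xi_l}(Z_r)\le\M_{\xi_l}u(Z_r)\}\wedge T .
\]
On $\{\tau_{l+1}<T\}$ let $\xi_{l+1}$ be the smallest index that attains the maximum in $\M_{\xi_l}u(Z_{\tau_{l+1}})$. Elsewhere let $\xi_{l+1}=\xi_l$.

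On every path, $\tau_l=T$ for large $l$. Otherwise let $\tau=\lim_l\tau_l$. By continuity, each transition $j\to j'$ that occurs infinitely often satisfies $u_j\le u_{j'}-g_{jj'}$ at $Z_\tau$. These transitions contain a loop, and summing along it contradicts [H3]$(i)$.

In the open set $\{u_j>\M_ju\}\cap D_T^\circ$ we have $-\LL(-u_j)\ge-\psi_j$. Applying Lemma \ref{loc} as before, we get for every $N$
\[
u_i(z)\le\E_z\Big[\sum_{l=0}^{N-1}\int_{\tau_l}^{\tau_{l+1}}\psi_{\xi_l}(Z_r)dr-\sum_{l=1}^Ng_{\xi_{l-1}\xi_l}(Z_{\tau_l})+u_{\xi_N}(Z_{\tau_N})\Big].
\]
Let $a^N$ be the strategy made of the first $N$ switches. The right side equals
\[
J^{P_z}(a^N)+\E_z\Big[u_{\xi_N}(Z_{\tau_N})-\int_{\tau_N}^T\psi_{\xi_N}(Z_r)dr-h_{\xi_N}(X_T)\Big].
\]
The last integrand is dominated by an integrable variable, by \eqref{mom}, and it is non-positive once $\tau_N=T$. Hence $u_i(z)\le\liminf_NJ^{P_z}(a^N)\le V_i(z)$.
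\end{proof}

\section{Existence of a solution for the system of variational inequalities}

In this section [H1]--[H4] hold, and $P$ is a Feller selection which need not be essential.

\subsection{The approximating scheme}

For $n\ge1$ consider the grid $\{lT/n:0\le l\le n\}$. For $t<T$, let $t^+$ be the first grid time strictly after $t$. Define, backward in time,
\begin{equation}\label{scheme}
v_i^n(T,x)=h_i(x),\qquad v_i^n(z)=\E_z\Big[\int_t^{t^+}\psi_i(Z_r)dr+(v_i^n\vee\M_iv^n)(Z_{t^+})\Big]\quad(t<T).
\end{equation}

\begin{lem}\label{sch}
There are constants $C,\gamma$, independent of $n$, such that $|v_i^n(z)|\le C(1+|x|^\gamma)$. Moreover, for $t\le s\le T$,
\begin{align}
v_i^n(z)&\ge\E_z\Big[\int_t^s\psi_i(Z_r)dr+v_i^n(Z_s)\Big],\label{dp1}\\
v_i^n(z)&=\E_z\Big[\int_t^{\theta\wedge s}\psi_i(Z_r)dr+\M_iv^n(Z_\theta)\one_{\{\theta\le s\}}+v_i^n(Z_s)\one_{\{\theta>s\}}\Big].\label{dp2}
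\end{align}
Here $\theta$ is the first grid time $r>t$ with $\M_iv^n(Z_r)>v_i^n(Z_r)$, and $\theta=\infty$ if there is none.
\end{lem}

\begin{proof}
Both relations follow from \eqref{scheme} and the Markov property, by induction on the number of grid times in $(t,s]$. Taking $s=T$ in \eqref{dp1} gives the lower bound.

Consider the strategy which, at each grid time after $t$, leaves its current mode $j$ for a maximizer in $\M_jv^n$ exactly when $\M_jv^n>v_j^n$. By [H3]$(ii)$ it does not switch at $T$. By the same induction its profit is $v_i^n(z)$. So [H2] and [H4] give the upper bound.
\end{proof}

\subsection{Existence of a continuous solution}

We use half-relaxed limits, as in Barles and Souganidis \cite{BaS}, together with the loop argument of Ishii and Koike \cite{IK}. The Feller property takes the place of the comparison principle.

\begin{thm}\label{exi}
Assume {\rm[H1]--[H4]} and let $P$ be a Feller selection. Then $v^n$ converges locally uniformly to a viscosity solution $v\in\CC^m$ of \eqref{sys}.
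\end{thm}

\begin{proof}
Let $\bar v_i(z)$ and $\underline v_i(z)$ be the upper and lower limits of $v_i^n(z')$ as $n\to\infty$ and $z'\to z$. These functions have polynomial growth, and they are respectively upper and lower semicontinuous.

If $z_n\to z$, then $P_{z_n}\to P_z$. By Skorokhod's representation theorem, \eqref{mom}, Lemma \ref{sch} and Fatou's lemma, we may pass to upper or lower limits under the expectations, replacing $v^n$ by $\bar v$ or $\underline v$.

\emph{Step 1: the lower limit.} From \eqref{dp1} we get $\underline v_i(T,\cdot)=h_i$ and
\begin{equation}\label{low}
\underline v_i(z)\ge\E_z\Big[\int_t^s\psi_i(Z_r)dr+\underline v_i(Z_s)\Big],\qquad t<s\le T.
\end{equation}
We also have $\underline v_i\ge\M_i\underline v$. For $t<T$ this follows from \eqref{scheme}, because $t^+-t\le T/n$. For $t=T$ it is [H3]$(ii)$.

\emph{Step 2: the upper limit.} Suppose that $c:=\bar v_i(z_0)>\M_i\bar v(z_0)$. We claim that if $t_0=T$, then $c\le h_i(x_0)$. If $t_0<T$, we claim that there are $\eta,C>0$ such that, for small $\delta$,
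\begin{equation}\label{up}
c\le\E_{z_0}\Big[\int_{t_0}^{t_0+\delta}\psi_i(Z_r)dr+\bar v_i(Z_{t_0+\delta})\vee(c-\eta)\Big]+C\delta^2 .
\end{equation}
Choose $\eta,\rho>0$ such that, for all large $n$, $\M_iv^n\le c-2\eta$ on the set $K=\{|t-t_0|\le\rho,\ |x-x_0|\le\rho\}$. Let $\delta\le\rho$ satisfy $2\delta\sup_K|\psi_i|\le\eta$, and put $s=(t_0+\delta)\wedge T$. Take $z$ with $|x-x_0|\le\rho/2$ and $t_0-\delta\le t\le s$.

On the event that $Z$ stays in $K$ during $[t,s]$, the random variable in \eqref{dp2} is at most $\int_t^s\psi_i(Z_r)dr+v_i^n(Z_s)\vee(c-\eta)$. By \eqref{exit},
\[
v_i^n(z)\le\E_z\Big[\int_t^s\psi_i(Z_r)dr+v_i^n(Z_s)\vee(c-\eta)\Big]+C\delta^2 .
\]
Let $n\to\infty$ and $z\to z_0$ along a sequence on which $v_i^n(z)\to c$. For $t_0<T$ this gives \eqref{up}. For $t_0=T$ we have $v_i^n(Z_s)=h_i(X_T)$, so $c\le h_i(x_0)\vee(c-\eta)+C\delta^2$. Letting $\delta\to0$ gives $c\le h_i(x_0)$.

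\emph{Step 3: the two limits agree.} Let $\Lambda=\Lambda_p$ with $2p>\gamma\ge0$. If $\bar v\ne\underline v$, then $(\bar v_i-\underline v_i)/\Lambda$ has a positive maximum $\varepsilon$ over $\I\times D$, attained at some point $z_0$. Let $\I_0$ be the set of maximizing modes at $z_0$.

Suppose that $i\in\I_0$ and that $\bar v_i\le\bar v_j-g_{ij}$ at $z_0$ for some $j\ne i$. Since $\underline v_i\ge\underline v_j-g_{ij}$, it follows that $j\in\I_0$. If this happened for every $i\in\I_0$, we would obtain a loop of non-positive cost, against [H3]$(i)$. So Step 2 applies to some $i\in\I_0$, with $c=\underline v_i(z_0)+\varepsilon\Lambda(z_0)$. Since $\underline v_i(T,\cdot)=h_i$, the case $t_0=T$ is excluded.

The function $\underline v_i+\varepsilon\Lambda$ dominates $\bar v_i$ everywhere. By lower semicontinuity it dominates $c-\eta$ near $z_0$. Using \eqref{up} and \eqref{exit}, and then \eqref{low}, \eqref{lyap} and $\Lambda\ge1$, we find
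\[
c\le\E_{z_0}\Big[\int_{t_0}^{t_0+\delta}\psi_i(Z_r)dr+(\underline v_i+\varepsilon\Lambda)(Z_{t_0+\delta})\Big]+C'\delta^2\le c-\varepsilon\delta+C'\delta^2 .
\]
This is false for small $\delta$. Hence $v:=\bar v=\underline v$ is continuous, and the convergence is locally uniform.

\emph{Step 4: the viscosity property.} By Step 1 and Lemma \ref{via}$(i)$, $v$ is a supersolution and $v(T,\cdot)=h$. Suppose that $t_0<T$ and $v_i(z_0)>\M_iv(z_0)$. Then $v_i>c-\eta$ near $z_0$, so by \eqref{exit} the term $\vee(c-\eta)$ may be dropped from \eqref{up}, with a larger $C$. Lemma \ref{via}$(i)$, applied to $-v_i$ and $-\psi_i$, gives the subsolution inequality at $z_0$.
\end{proof}

\section{Uniqueness of the solution and necessity of the condition}

We come to the main result of the paper.

\begin{thm}\label{main}
Let $m\ge2$ and assume {\rm[H1]}. The following statements are equivalent.
\begin{itemize}
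\item[$(a)$] For all data $(\psi,g,h)$ satisfying {\rm[H2]--[H4]}, system \eqref{sys} has exactly one viscosity solution in $\CC^m$.
\item[$(b)$] The same holds for all data satisfying {\rm[H2]--[H3]} with $\psi_i$ and $g_{ij}$ bounded, $g_{ij}\ge0$ and $h=0$.
\item[$(c)$] Equation \eqref{sde} has an essential Feller selection.
\end{itemize}
In that case there is only one Feller selection, and the solution in $(a)$ is its value function $V$. Moreover, under {\rm[H2]--[H3]}, every subsolution in $\CC^m$ then lies below every supersolution in $\CC^m$.
\end{thm}

\begin{proof}
Assume $(c)$. Theorem \ref{exi} gives a solution. Theorem \ref{ver} gives the comparison statement and shows that every solution equals $V$. The selection is unique by Proposition \ref{char}. The implication $(a)\Rightarrow(b)$ is clear. We now assume $(b)$ and prove $(c)$.

\emph{Step 1: the linear equation.} Let $\psi\in C_b(D)$ and $c=\sup|\psi|$. Take $\psi_1=\psi$, $\psi_j=0$ for $j\ge2$, and $g_{ij}=K$ for $i\ne j$, where $K>2cT$ is a constant. Let $v$ be the solution. Choose $p>0$ such that $v_i/\Lambda_p\to0$ at infinity, and let $\varepsilon>0$.

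Suppose that $v_i-c(T-t)-\varepsilon\Lambda_p$ has a positive maximum over $\I\times D$, at $(i,z)$. Then $t<T$ and $v_i(z)\ge v_j(z)$ for all $j$, so that $v_i(z)>\M_iv(z)$. The subsolution inequality gives $c+\varepsilon\Lambda_p(z)\le\psi_i(z)$, which is impossible. Thus $v_i\le c(T-t)$. In the same way the supersolution inequality gives $v_i\ge-c(T-t)$. Hence the obstacles are never reached, and $u=v_1$ solves
\begin{equation}\label{lin}
-\LL u=\psi\ \text{ in }D_T^\circ,\qquad u(T,\cdot)=0 .
\end{equation}
Conversely, if $u\in C_b(D)$ solves \eqref{lin}, then $(u,0,\dots,0)$ solves the system for all large $K$. By $(b)$, equation \eqref{lin} therefore has exactly one solution in $C_b(D)$, which we call $G\psi$. It satisfies $|G\psi|\le(T-t)\sup|\psi|$, and $G(\lambda\psi)=\lambda G\psi$ for real $\lambda$.

\emph{Step 2: uniqueness implies comparison.} Let $u=G\psi$, let $O\subset D_T^\circ$ be open, and let $w$ be continuous with $-\LL w\ge\psi$ in $O$. We claim that
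\begin{equation}\label{cmp}
\text{if $\{z\in O:w(z)<u(z)\}$ lies in a compact subset of $O$, then it is empty.}
\end{equation}
Put $\tilde u=\min(u,w)$ on $O$ and $\tilde u=u$ elsewhere. Then $\tilde u\in C_b(D)$, $\tilde u(T,\cdot)=0$ and $-\LL\tilde u\ge\psi$ in $D_T^\circ$. With $c=\sup|\psi|$, consider the data
\[
\psi_1=\psi,\qquad\psi_j=c\quad(j\ge2),\qquad g_{12}=c(T-t)-\tilde u\ \ge0,
\]
all the other $g_{ij}$ with $i\ne j$ being equal to a large constant. These data are allowed in $(b)$.

If $v_j=c(T-t)$ for $j\ge2$, then $\M_1v=\tilde u$. The choice $v_1=u$ solves the system, because $u\ge\tilde u$ and $u$ solves \eqref{lin}. The choice $v_1=\tilde u$ also solves it, because $\tilde u$ is a supersolution which equals its obstacle. By $(b)$, $u=\tilde u$. This proves \eqref{cmp}.

\emph{Step 3: $G$ is linear.} Let $u=G\psi$ and $u'=G\psi'$. Suppose that $u+u'$ is not a subsolution of \eqref{lin} with source $\psi+\psi'$. Then there are $\varphi\in C^{1,2}$ and $z_0\in D_T^\circ$ such that $u+u'-\varphi$ has a strict local maximum, equal to $0$, at $z_0$, and $-\LL\varphi>\psi+\psi'$ in a small open ball $O$ around $z_0$.

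The function $w=\varphi-u'-\varepsilon$ satisfies $-\LL w\ge\psi$ in $O$. For small $\varepsilon>0$ the set $\{w<u\}\cap O$ contains $z_0$ and lies in a compact subset of $O$. This contradicts \eqref{cmp}. So $u+u'$ is a subsolution. Replacing $\psi,\psi'$ by $-\psi,-\psi'$ shows that it is a supersolution. Hence $G(\psi+\psi')=G\psi+G\psi'$.

\emph{Step 4: transition laws.} Fix $z$. The functionals $\psi\mapsto\E^Q\int_t^T\psi(Z_r)dr$, for $Q\in\PP(z)$, form a convex weak$^*$ compact subset of $C_b(D)^*$. By Lemma \ref{via}$(ii)$, for every $\psi\in C_b(D)$,
\[
\min_{Q\in\PP(z)}\E^Q\int_t^T\psi(Z_r)dr\le G\psi(z).
\]
So the bounded linear functional $\psi\mapsto G\psi(z)$ cannot be separated from that set. By the Hahn--Banach theorem there is $Q_z\in\PP(z)$ such that
\begin{equation}\label{occ}
G\psi(z)=\E^{Q_z}\int_t^T\psi(Z_r)dr\qquad\text{for all }\psi\in C_b(D).
\end{equation}
Let $\pi(z;s,\cdot)$ be the law of $X_s$ under $Q_z$, and write $\pi(z;s,f)$ for the integral of $f$. Since paths are continuous, \eqref{occ} determines these laws. If $z_n\to z$, every limit point of $(Q_{z_n})$ lies in $\PP(z)$ and satisfies \eqref{occ}, because $G\psi$ is continuous. It follows that $\pi(z;s,\cdot)$ is weakly continuous in $(z,s)$.

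\emph{Step 5: the mean value inequality.} Let $w\in C_b(D_S)$ satisfy $-\LL w\ge0$ in $D_S^\circ$, and put $f=w(S,\cdot)$. We show that
\begin{equation}\label{mv}
\pi(z;S,f)\le w(z),\qquad z\in D_S .
\end{equation}
By continuity we may assume $S<T$. Let $\eta_\delta$ be a continuous probability density on $\R$ supported in $[S,S+\delta]\subset[S,T]$. Put $\psi^\delta(r,y)=\eta_\delta(r)f(y)$, which vanishes on $D_S$. By Step 4, $G\psi^\delta\to\pi(\cdot\,;S,f)$ boundedly and locally uniformly on $D_S$ as $\delta\to0$.

Fix $\varepsilon>0$. For small $\delta$ we then have $G\psi^\delta<w+\varepsilon\Lambda_1$ at time $S$, and also outside a compact subset of $D_S$. By \eqref{cmp} with $O=D_S^\circ$, we get $G\psi^\delta\le w+\varepsilon\Lambda_1$ on $D_S$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives \eqref{mv}.

\emph{Step 6: the selection.} If $\psi$ vanishes on $D_s$, then \eqref{mv} applies to $G\psi$ and to $-G\psi$ on $D_s$. Thus $G\psi(z)=\int G\psi(s,y)\,\pi(z;s,dy)$ for $t\le s$. Take for $\psi$ the product of $f\in C_b(\R^k)$ and a density that concentrates at a time $r>s$. In the limit we obtain the Chapman--Kolmogorov equation
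\[
\pi(z;r,f)=\int\pi\big((s,y);r,f\big)\,\pi(z;s,dy).
\]
Let $P_z$ be the law of the Markov process with transition function $\pi$, started at $z$. Since $\pi(z;\cdot,\cdot)$ are the marginals of $Q_z$, estimate \eqref{mom} and Kolmogorov's criterion give this process continuous paths. For the same reason,
\[
\pi(z;s,f)=f(x)+\int_t^s\pi\big(z;r,\mathcal Af(r,\cdot)\big)\,dr,\qquad f\in C_c^\infty(\R^k).
\]
Together with the Markov property, this says that $P_z$ solves the martingale problem, so $P_z\in\PP(z)$. The continuity of $\pi$ and tightness show that $z\mapsto P_z$ is weakly continuous. Hence $P$ is a Feller selection. By \eqref{mv} and Proposition \ref{char}, it is essential.
\end{proof}

\section{Sufficient conditions and examples}

We say that the system is \emph{well posed} when statement $(a)$ of Theorem \ref{main} holds. Condition $(i)$ below covers the Lipschitz coefficients of \cite{EF}. Condition $(iii)$ is modelled on the removability of semipolar sets in potential theory.

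\begin{prop}\label{suf}
Under {\rm[H1]}, the system is well posed in each of the following cases.
\begin{itemize}
\item[$(i)$] $\PP(z)$ is a singleton for every $z\in D$.
\item[$(ii)$] There is a Feller selection, and $\PP(z)$ is a singleton for $z$ in a dense subset of $D$.
\item[$(iii)$] There are a Feller selection $P$ and a closed set $\Sigma\subset D$ with two properties. For $z\notin\Sigma$, all elements of $\PP(z)$ agree until $Z$ hits $\Sigma$. For every $z$, the set $\{s\ge t:Z_s\in\Sigma\}$ is $P_z$-a.s.\ at most countable.
\end{itemize}
\end{prop}

The first property in $(iii)$ holds whenever $b$ and $\sigma$ are locally Lipschitz in $x$ outside $\Sigma$.

\begin{proof}
In case $(ii)$, a complete set over $D_S$ contains the law of $Z_S$ under $P_z$ for a dense set of $z$. By (S1) it does so for all $z$, and $P$ is essential. In case $(i)$ the unique solutions are Markov and depend continuously on $z$ \cite{SV}, so $(ii)$ applies.

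In case $(iii)$ we verify \eqref{super}. Fix $w$ as in Proposition \ref{char} and work under $P_z$. Let $U$ be the Snell envelope on $[t,S]$ of $Y_s=-w(Z_s)$. Since $Y$ is bounded and continuous, the increasing process $A$ in the Doob--Meyer decomposition of $U$ is continuous \cite[Appendix D]{KS}.

For rational $r\in[t,S]$ let $\tau_r=\inf\{s\ge r:Z_s\in\Sigma\}\wedge S$. For a stopping time $\theta$ with values in $[r,S]$, Lemma \ref{loc}(B) with $O=D_S^\circ\setminus\Sigma$ gives
\[
\E_z[Y_{\theta\vee\tau_r}-Y_\theta]=\E_z[Y_{\tau_r}-Y_{\theta\wedge\tau_r}]\ge0 .
\]
Taking the supremum over $\theta$, we get $\E_zU_r\le\E_zU_{\tau_r}$. So $A$ is a.s.\ constant on every interval $[r,\tau_r]$, and the measure $dA$ is carried by a countable set. As $A$ is continuous, $dA=0$. Thus $U$ is a martingale, and $-w(z)\le U_t=\E_zY_S$. This is \eqref{super}.
\end{proof}

\begin{exa}
Let $d=k$, $b=0$ and $\sigma(x)=|x|^\alpha\,\mathrm{Id}$ with $0<\alpha\le1$. For $k=1$ this is the equation studied by Girsanov \cite{Gi}. We show that \emph{the system is well posed if and only if $k\ge2$ or $\alpha\ge1/2$.}

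If $\alpha=1$, or if $k=1$ and $\alpha\ge1/2$, pathwise uniqueness holds \cite{YW} and $(i)$ applies. In the remaining cases choose $\beta$ with $2\alpha<\beta<\min(2,k)$. For a Brownian motion $W$ put $A^x_u=\int_0^u|x+W_r|^{-2\alpha}dr$. We have
\[
\E|x+W_r|^{-\beta}\le\E|W_r|^{-\beta}=Cr^{-\beta/2}.
\]
So $A^x$ is finite and, by uniform integrability, it depends continuously on $x$ in $L^1$, locally uniformly in $u$. Time-changing $x+W$ by the inverse of $A^x$ gives a Markov solution of \eqref{sde}, which does not explode because of [H1]. These solutions form a Feller selection. The constant path is a second solution from the origin, so uniqueness in law fails.

If $k\ge2$, the selected paths do not visit the origin after the initial time, and $(iii)$ applies with $\Sigma=[0,T]\times\{0\}$. If $k=1$, stop the paths at their first zero. This gives a second Feller selection, because the first zero of $x+W$ is continuous in probability as a function of $x$. By Theorem \ref{main} the system is not well posed.
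\end{exa}

\begin{exa}
Let $k=d=1$ and consider
\[
dX_s=3|X_s|^{2/3}ds+3X_s\,dB_s .
\]
A Feller selection is given by $X=Y^3$, where $dY_s=(1-Y_s)ds+Y_sdB_s$. Explicitly,
\[
Y_s=\mathcal E_s\Big(x^{1/3}+\int_t^s\mathcal E_r^{-1}dr\Big),\qquad\mathcal E_s=e^{B_s-B_t-\frac32(s-t)} .
\]
This process vanishes at most once, so \emph{the system is well posed} by $(iii)$. Yet uniqueness in law fails from every $(t,x)$ with $t<T$ and $x\le0$. Indeed $X$ reaches $0$ before $T$ with positive probability, and it may be stopped there.

Now replace the drift by $3\,\mathrm{sgn}(x)|x|^{2/3}$. From $x>0$ the only solution is $Y^3$, and from $x<0$ it is the mirror image. The limits as $x\downarrow0$ and $x\uparrow0$ differ. There is no Feller selection, so \emph{the system is not well posed}. The two drifts have the same H\"older regularity.
\end{exa}

\begin{exa}
Let $k=1$ and $\sigma=0$. Let $b=b(x)\ge0$ satisfy [H1], with $1/b$ locally integrable. We show that \emph{the system is well posed if and only if $\{b=0\}$ is at most countable.}

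Let $\nu$ be a finite measure without atoms, carried by $\{b=0\}$ and possibly zero. The function
\[
H_\nu(x)=\int_0^x\frac{dy}{b(y)}+\nu\big((-\infty,x]\big)
\]
is an increasing homeomorphism of $\R$, and $b\,dH_\nu$ is Lebesgue measure. Hence $X_s=H_\nu^{-1}(H_\nu(x)+s-t)$ satisfies
\[
\int_t^sb(X_r)dr=\int_x^{X_s}b\,dH_\nu=X_s-x .
\]
So each $\nu$ defines a Feller selection, and different measures define different selections.

Off $\{b=0\}$ the equation has local uniqueness, by separation of variables, and the selected paths are strictly increasing. If $\{b=0\}$ is at most countable, $(iii)$ therefore applies. If this closed set is uncountable, it carries a non-zero $\nu$. There are then several Feller selections, and the system is not well posed. By contrast, uniqueness for \eqref{sde} fails as soon as $b$ has one zero.
\end{exa}

\begin{thebibliography}{99}
\small

\bibitem{BJ} M. Bardi and R. Jensen, A geometric characterization of viable sets for controlled degenerate diffusions, Set-Valued Anal., 10 (2002), pp. 129--141.

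\bibitem{BaS} G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, Asymptotic Anal., 4 (1991), pp. 271--283.

\bibitem{BS} E. Bayraktar and M. S\^irbu, Stochastic Perron's method and verification without smoothness using viscosity comparison: the linear case, Proc. Amer. Math. Soc., 140 (2012), pp. 3645--3654.

\bibitem{BeS} D. P. Bertsekas and S. E. Shreve, Stochastic Optimal Control: The Discrete Time Case, Academic Press, New York, 1978.

\bibitem{CK} C. Costantini and T. G. Kurtz, Viscosity methods giving uniqueness for martingale problems, Electron. J. Probab., 20 (2015), no. 67, pp. 1--27.

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc., 27 (1992), pp. 1--67.

\bibitem{DM} C. Dellacherie and P.-A. Meyer, Probabilit\'es et Potentiel, Chapitres IX--XI, Hermann, Paris, 1983.

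\bibitem{DHP} B. Djehiche, S. Hamad\`ene and A. Popier, A finite horizon optimal multiple switching problem, SIAM J. Control Optim., 48 (2009), pp. 2751--2770.

\bibitem{DS} L. E. Dubins and L. J. Savage, How to Gamble If You Must, McGraw-Hill, New York, 1965.

\bibitem{EF} B. El Asri and I. Fakhouri, Viscosity solutions for a system of PDEs and optimal switching, arXiv:1204.1683.

\bibitem{EH} B. El Asri and S. Hamad\`ene, The finite horizon optimal multi-modes switching problem: the viscosity solution approach, Appl. Math. Optim., 60 (2009), pp. 213--235.

\bibitem{Gi} I. V. Girsanov, An example of non-uniqueness of the solution of the stochastic equation of K. It\^o, Theory Probab. Appl., 7 (1962), pp. 325--331.

\bibitem{HMN} S. Hamad\`ene, M. Mnif and S. Neffati, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem without monotonicity condition, arXiv:1802.04747.

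\bibitem{HMN2} S. Hamad\`ene, M. Mnif and S. Neffati, Viscosity solution of systems of integral-partial differential equations with interconnected obstacles without monotonicity conditions and infinite L\'evy measure, arXiv:2609.16812.

\bibitem{HM} S. Hamad\`ene and M.-A. Morlais, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem, Appl. Math. Optim., 67 (2013), pp. 163--196.

\bibitem{HZ} S. Hamad\`ene and J. Zhang, Switching problem and related system of reflected backward SDEs, Stochastic Process. Appl., 120 (2010), pp. 403--426.

\bibitem{IK} H. Ishii and S. Koike, Viscosity solutions of a system of nonlinear second-order elliptic PDEs arising in switching games, Funkcial. Ekvac., 34 (1991), pp. 143--155.

\bibitem{KS} I. Karatzas and S. E. Shreve, Methods of Mathematical Finance, Springer, New York, 1998.

\bibitem{Kl} T. Klimsiak, Systems of quasi-variational inequalities related to the switching problem, arXiv:1609.02221.

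\bibitem{Kr} N. V. Krylov, On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes, Math. USSR Izv., 7 (1973), pp. 691--709.

\bibitem{LNO} N. L. P. Lundstr\"om, K. Nystr\"om and M. Olofsson, Systems of variational inequalities for non-local operators related to optimal switching problems: existence and uniqueness, arXiv:1306.4520.

\bibitem{Ma} R. Martyr, Finite-horizon optimal multiple switching with signed switching costs, arXiv:1411.3971.

\bibitem{Ph} H. Pham, Continuous-time Stochastic Control and Optimization with Financial Applications, Springer, Berlin, 2009.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, Multidimensional Diffusion Processes, Springer, Berlin, 1979.

\bibitem{TY} S. Tang and J. Yong, Finite horizon stochastic optimal switching and impulse controls with a viscosity solution approach, Stoch. Stoch. Rep., 45 (1993), pp. 145--176.

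\bibitem{YW} T. Yamada and S. Watanabe, On the uniqueness of solutions of stochastic differential equations, J. Math. Kyoto Univ., 11 (1971), pp. 155--167.

\end{thebibliography}
\end{document}
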